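# Strategy Synthesis for Interval MDPs with Fixed Unknown Probabilities: Computable for LTLf, Inapproximable for Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven synthesis often describes a partially-known system by an *interval Markov decision process* (IMDP) and solves it against an adversary that may change the probabilities at every step. Unknown dynamics, however, are fixed, and a strategy can learn them while it runs. We ask whether the best guarantee against fixed unknown probabilities, over randomized history-dependent strategies, can be computed. For finite IMDPs with rational intervals, the answer depends on the logic.

For *LTL over finite traces* (LTLf), a doubly exponential horizon is ε-optimal, even when intervals contain zero. Hence the best guarantee and a near-optimal strategy are computable to any precision. For one fixed LTL *safety* formula, no algorithm distinguishes a best guarantee of at least 1−ε from one of at most ε. This holds with unknown probabilities confined to [0,δ], for any δ>0. With the safety formula as part of the input, it also holds for scalar switched systems with uniform noise whose unknown part ranges over a sufficiently small ball of a squared-exponential or Matérn reproducing kernel Hilbert space.

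## 1 Introduction

Controllers for safety-critical stochastic systems are increasingly designed from data. Part of the dynamics is then known only up to a confidence set, and a formal guarantee must hold for every system in that set. Jackson, Laurenti, Frew and Lahijanian [1] obtain such guarantees for switched systems by combining Gaussian process regression with an IMDP abstraction. They specify tasks in LTLf, arguing informally that finite traces suit unknown systems, and they observe that their bounds can be trivial. This raises a basic question: *can the best guarantee that the available knowledge supports be computed at all?*

Synthesis for IMDPs is well understood when the adversary picks new probabilities at each step [2–5], and suitable abstractions are asymptotically optimal over finite horizons [6]. For plain reachability or invariance, this adversary gains nothing by changing its choice. For temporal logic it does, because its choice can depend on the progress of the task. It also makes learning during execution useless.

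Less is known when the probabilities are chosen once. LTL model checking of interval Markov chains, which have no controller, is decidable [7]. So is reachability in parametric MDPs when the strategy may depend on the parameters [8]. For one strategy facing *finitely many* environments, the value of every parity objective can be approximated [9–11]. Coupling the uncertainty across states makes discounted problems NP-hard [12] and exact thresholds undecidable [13], although discounting keeps the values approximable. Inapproximability is known when the state is hidden [14], and there are statistical obstacles to learning LTL objectives [15]. These results do not settle the case of a fully observed system with independent intervals.

This work settles that case for LTLf and for safety.

- **LTLf is computable (Theorem 1).** For every finite rational IMDP and LTLf formula, the best guarantee and a strategy attaining it up to ε can be computed in elementary time. The transition graph need not be known.
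- **Safety is inapproximable (Theorem 2).** For one fixed safety formula, the best guarantee cannot be approximated within any constant below 1/2. No sound certification procedure is complete, even if it may run forever. The hard instances use intervals [0,δ], the form of a confidence interval for a transition that has never been observed, and δ can be arbitrarily small.
- **The obstruction reaches switched systems (Theorem 3).** With the safety formula as input, the same gap holds for the model of [1] in one dimension, with constant known dynamics and uniform noise. The unknown part may range over any sufficiently small ball of any continuous kernel with κ(0,0)>0.

These results give a precise reason for the choice of logic in [1]. Theorem 1 concerns finite models whose uncertainty is entirely fixed. It does not cover discretization error, which varies along a path.

The positive proof uses learning inside end components, an idea from [9, 10]. The negative proof encodes computations in a self-affine Cantor set, as Dube [16] does. It uses a sign test in the spirit of Friedgut, Kalai and Naor [17], and a shift argument modeled on Shalom's proof of relative property (T) [18].

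## 2 Problem Formulation

The systems of [1] have the form

$$x_{k+1}=f_{u_k}(x_k)+g_{u_k}(x_k)+v_k. \tag{1}$$

Here $u_k$ is one of finitely many modes, $f_u$ is known, and $v_k$ is i.i.d. noise. The functions $g_u$ are fixed but unknown, with bounded norm $\|g_u\|_\kappa$ in the reproducing kernel Hilbert space of a kernel $\kappa$ on a compact set $X$. We first study the finite counterpart of Process (1), and return to it in Section 7.

**Definition 1 (IMDP).** An IMDP $\mathcal I$ has a finite set $Q$ of labeled states, an initial state, and finitely many actions. A *row* is a state–action pair $e$. Rational intervals for its transition probabilities define a nonempty polytope $\Theta_e$ of distributions on $Q$. An *environment* is a point $\theta\in\Theta=\prod_e\Theta_e$.

**Definition 2 (Strategy).** A strategy $\pi$ maps finite paths to distributions over actions. It is not told $\theta$. By Kuhn's theorem, it may equivalently use a private random seed.

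### 2.1 Specifications

As in [1], an infinite path satisfies an LTLf formula [19] if *some* finite prefix does. An LTL formula is a *safety* formula if every violation is witnessed by a finite prefix. We write $\mathcal X,\mathcal F,\mathcal G,\mathcal W$ for next, eventually, globally and weak until, and $P^\pi_\theta[\varphi]$ for the satisfaction probability.

### 2.2 The best guarantee

The *guarantee* of $\pi$ is $\inf_\theta P^\pi_\theta[\varphi]$. The best guarantee and the optimum for a known environment are

$$V(\mathcal I,\varphi)=\sup_\pi\inf_{\theta\in\Theta}P^\pi_\theta[\varphi],\qquad p^*(\theta)=\sup_\pi P^\pi_\theta[\varphi].$$

**Problem 1 (Optimal Synthesis).** Given $\mathcal I$, $\varphi$ and a rational $\varepsilon>0$, compute $V(\mathcal I,\varphi)$ to within $\varepsilon$, and a strategy with guarantee at least $V(\mathcal I,\varphi)-\varepsilon$.

Interval value iteration does not solve this problem. Let a state move to states labeled $h$ and $t$ with intervals $[0,1]$, and let both return to it. The formula $\mathcal F(h\wedge\mathcal{XX}h)\vee\mathcal F(t\wedge\mathcal{XX}t)$ has $V=1$. An adversary that alternates its choice reduces the probability to $0$.

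**Overview of the Approach.** For LTLf, we compress an arbitrary strategy into one of bounded duration (Section 4). For safety, we construct two sets of environments that can be made to look alike exactly when a given machine halts (Section 5). We then build an IMDP in which the controller stays safe by telling them apart (Section 6).

## 3 Preliminaries

### 3.1 End components

An LTLf objective becomes reachability in the product of $\mathcal I$ with a deterministic automaton [19]. We treat accepting product states as terminal. Different product rows may share the same distribution $\theta_e$. Let $K\ge2$ bound the numbers of states and rows of both $\mathcal I$ and the product.

Fix an environment. An *end component* of a set $\mathcal R$ of rows is a nonempty subset whose positive-probability transitions form a strongly connected graph [20]. Maximal end components have disjoint state sets. A row of $\mathcal R$ is *transient* if it lies in no end component of $\mathcal R$. The next bound is standard.

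**Lemma 1.** Suppose all nonzero probabilities are at least $\delta$. Under any strategy, the expected number of plays of transient rows before the first play outside $\mathcal R$ is at most $K\delta^{-K}$.

*Proof.* Contract each maximal end component to a node, and keep the other states as nodes. Every nonempty set $Z$ of nodes contains a node all of whose transient rows can leave $Z$. Otherwise, choose at each node a transient row that stays in $Z$. A bottom strongly connected component then yields an end component containing a transient row, a contradiction.

Removing such nodes one at a time orders them so that every transient row moves to an earlier node with probability at least $\delta$. Hence, from any history, fewer than $K$ transient plays remain with probability at least $\delta^K$. ∎

### 3.2 Doubling machines

A *doubling machine* $M$ has finite sets $\Sigma$ of states and $\Gamma$ of symbols, a halting state $s_h$, an initial pair $w_1=(s_1,\gamma_1)$, and maps $\rho_3,\rho_4,\rho_5$ on $W=\Sigma\times\Gamma$. Its run $w_k=(s_k,\gamma_k)$ is given by

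$$s_{k+1}=\rho_3(w_k),\qquad \gamma_{2k}=\rho_4(w_k),\qquad \gamma_{2k+1}=\rho_5(w_k).$$

It *halts* if some $s_k$ equals $s_h$. We also put $\rho_1(s,\gamma)=s$ and $\rho_2(s,\gamma)=\gamma$.

This is a queue machine that removes one symbol and appends two at each step. A queue machine appending at most two symbols simulates a Turing machine: it cycles the configuration through the queue, rewrites it locally, and adds one cell per pass. Padding with a dummy symbol, which is copied twice without a change of state, gives a doubling machine. Thus the non-halting doubling machines are not recursively enumerable.

## 4 Strategy Synthesis for LTLf

Write $P^\pi_\theta[\varphi,N]$ for the probability of acceptance within $N$ steps. Let $\Theta^\delta$ be the set of environments whose nonzero entries are all at least $\delta$. Their supports may differ.

### 4.1 Compressing a strategy

**Lemma 2.** Let $\varepsilon\in(0,1)$ and $0<\delta\le\min\{\varepsilon,1/K\}$ be rational. One can compute $N(\delta)\le\delta^{-O(K)}$ such that, for every $\pi$ with guarantee $v$, some strategy $\pi_\delta$ satisfies

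$$P^{\pi_\delta}_\theta[\varphi,N(\delta)]\ge v-5\varepsilon\qquad\text{for all }\theta\in\Theta^\delta.$$

*Proof.* Set

$$n_0=\Big\lceil\frac{K^2}{\delta\varepsilon}\Big\rceil,\quad H=\Big\lceil\frac{3n_0K^2\delta^{-K}}{\varepsilon}\Big\rceil,\quad \eta=\frac{\varepsilon}{KH},\quad n_1=\Big\lceil\frac{K^2}{\eta\varepsilon}\Big\rceil^2.$$

*Rounding.* The strategy first draws a uniformly shifted grid of cubes of side $\eta$ in $\mathbb R^Q$. For $\theta\in\Theta^\delta$, consider the points of $\Theta_e$ that lie in the same closed cube as $\theta_e$, have the same support, and have all nonzero entries at least $\delta$. Let $\theta'_e$ be the lexicographically least such point. It is determined by the cube and the support of $\theta_e$. Since $\Theta$ is a product, $\theta'\in\Theta^\delta$, and so $P^\pi_{\theta'}[\varphi]\ge v$.

*Simulation.* The strategy privately maintains a virtual run of $\pi$ in the product. Let $\mathcal R$ be the set of rows played at least $n_0$ times in that run. The support of such a row is presumed to be the set of successors seen in its first $n_0$ plays. A virtual step is *free* if its row lies in an end component of $\mathcal R$, and *paid* otherwise. To *travel* to a state means to play uniformly random rows of the current maximal end component until that state is reached.

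- At a paid step, travel to the virtual state if necessary, play the row, and pass the outcome to $\pi$.
- At the first free step with a given row, sample it $n_1$ times, traveling to its source before each sample. Compute its rounding from the presumed support and the cube containing the empirical distribution.
- At every free step, draw the virtual successor privately from this rounding, without making a real move.

If this procedure becomes undefined, or makes free steps forever, play arbitrarily.

The real and virtual states agree after each paid step. While the supports and roundings are correct, both states stay in one maximal end component until the next paid step. Each trip, together with the play that follows it, then takes expected time at most $2K(K/\delta)^K$.

*Analysis.* Couple the virtual run with an ideal run of $\pi$ in $\theta'$. Each of the following events has probability at most $\varepsilon$.

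1. The first $n_0$ plays of some row in the ideal run miss a successor. The probability is at most $K^2(1-\delta)^{n_0}\le K^2/(n_0\delta)$.
2. The ideal run has more than $H$ paid steps, classified using the true supports. There are at most $n_0K$ plays outside $\mathcal R$, and $\mathcal R$ is constant between them. By Lemma 1, the expected number of paid steps is at most $n_0K+(n_0K+1)K\delta^{-K}\le\varepsilon H$.
3. Some empirical distribution lies in the wrong cube. We may draw the samples in advance, independently of the grid. Each entry has expected error at most $n_1^{-1/2}$, so the probability is at most $K^2/(\eta\sqrt{n_1})$.
4. The coupling fails at one of the first $H$ paid steps. The probability is at most $HK\eta$.
5. Before any of these failures, the simulation uses more than $N(\delta)=\lceil 2K(K/\delta)^K(H+Kn_1)/\varepsilon\rceil$ real steps. There are at most $H+Kn_1$ trips, so Markov's inequality applies.

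A terminal state can be entered only by a paid step. Outside these five events, acceptance of the ideal run therefore implies real acceptance within $N(\delta)$ steps. The formulas above give $N(\delta)\le\delta^{-O(K)}$. ∎

### 4.2 Arbitrary intervals

An interval containing zero allows arbitrarily rare transitions. We handle them by choosing at random the scale below which they are ignored.

**Theorem 1.** Let $\mathcal I$ be an IMDP whose interval endpoints have common denominator $b$, let $\varphi$ be an LTLf formula, and let $\varepsilon\in(0,1)$ be rational. One can compute

$$N\le(bK/\varepsilon)^{K^{O(K^2/\varepsilon)}}\quad\text{such that}\quad \sup_\pi\inf_\theta P^\pi_\theta[\varphi,N]\ge V(\mathcal I,\varphi)-\varepsilon.$$

Consequently, Problem 1 is solvable for LTLf in elementary time.

*Proof.* Define

$$\delta_0=\frac{\varepsilon}{bK},\qquad N_j=N(\delta_j/2),\qquad \delta_{j+1}=\frac{\varepsilon\delta_j}{2bKN_j}.$$

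Given $\pi$ with guarantee $v$, draw $j$ uniformly from $0,\dots,\lceil K^2/\varepsilon\rceil-1$ and run $\pi_{\delta_j/2}$.

Fix $\theta$. It has at most $K^2$ entries, so with probability at least $1-\varepsilon$ none lies in $[\delta_{j+1},\delta_j)$. Suppose this happens, and call the entries below $\delta_{j+1}$ *tiny*.

Write $\theta_e$ as a convex combination of vertices of $\Theta_e$. Their entries are multiples of $1/b$. Hence the vertices that are positive at a tiny entry have total weight at most

$$bK\delta_{j+1}\le\min\{\delta_j/2,\ \varepsilon/N_j\}.$$

Delete those vertices and renormalize. Doing so in each row gives $\bar\theta\in\Theta^{\delta_j/2}$, within total variation $\varepsilon/N_j$ of $\theta$ in every row. The laws of the first $N_j$ steps under $\theta$ and $\bar\theta$ differ by at most $\varepsilon$. By Lemma 2, our strategy accepts within $N=\max_jN_j$ steps with probability at least $v-7\varepsilon$. Since $1/\delta_{j+1}\le\delta_j^{-O(K)}$, rescaling $\varepsilon$ proves the first claim.

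For the second, take a finite rational $(\varepsilon/N)$-net of $\Theta$ in rowwise total variation. Solve the matrix game between the deterministic $N$-step strategies and this net by linear programming. Replacing an environment by a nearby net point changes each payoff by at most $\varepsilon$. So the value of the game is within $\varepsilon$ of $V$, and its optimal mixed strategy has guarantee at least $V-2\varepsilon$. ∎

This argument relies on success being visible in finite time. For a safety formula, deleting a tiny probability can turn certain failure into certain success. The next two sections show that no other argument works either.

## 5 Encoding Computations

Fix a doubling machine $M$, and set

$$\Omega=W\times\{\pm1\}^5,\qquad c=\frac1{16|\Omega|},\qquad \lambda=\frac c8.$$

### 5.1 A Cantor set and a sign test

For a bounded sequence $a=(a_k)_{k\ge1}$ of numbers or vectors, let

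$$E(a)=\Big(\sum_k\lambda^{k-1}a_k,\ \sum_k\lambda^{2(k-1)}a_k\Big).$$

A *letter* is a signed unit vector $\pm\mathbf e_o\in\mathbb R^\Omega$, and a *word* is an infinite sequence of letters. We view $J=(J^{(1)},J^{(2)})\in\mathbb R^\Omega\times\mathbb R^\Omega$ as a family of points $J_o\in\mathbb R^2$. For $x\in\mathbb R^2$ and such $J$, put

$$\|x\|=\max\{|x^{(1)}|,\ |x^{(2)}|^{1/2}\},\qquad \|J\|=\sum_o\|J_o\|.$$

Both are symmetric and subadditive, so they define metrics. Let $d(x)$ be the distance from $x$ to the compact set $\mathcal C=E(\{\pm1\}^{\mathbb N})\subset[-2,2]^2$. Let $D(J)$ be the distance from $J$ to the compact set of encoded words.

For $\sigma=\pm1$, define the shift

$$S_\sigma x=\big((x^{(1)}-\sigma)/\lambda,\ (x^{(2)}-\sigma)/\lambda^2\big).$$

If $\mathcal C_\sigma$ is the part of $\mathcal C$ with first digit $\sigma$, then

$$d(S_\sigma x)=\operatorname{dist}(x,\mathcal C_\sigma)/\lambda\ \ge\ d(x)/\lambda. \tag{2}$$

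For $\xi\in\{\pm1\}^\Omega$, write $\langle\xi,J\rangle=\sum_o\xi_oJ_o\in\mathbb R^2$.

**Lemma 3.** For all $J$ and $\xi$, $d(\langle\xi,J\rangle)\le D(J)$. For every $J$ and uniformly random $\xi$,

$$P\big[d(\langle\xi,J\rangle)\ge cD(J)\big]\ge\tfrac14.$$

*Proof.* The map $\langle\xi,\cdot\rangle$ sends encoded words into $\mathcal C$ and does not increase distances. This proves the first claim. For the second, assume $D=D(J)>0$ and write $x=\langle\xi,J\rangle$.

Suppose $D<1/2$. Let $a$ be a nearest word, and replace $J$ by $((J^{(1)}-a_1)/\lambda,(J^{(2)}-a_1)/\lambda^2)$. This multiplies $D$ by exactly $1/\lambda$ and replaces $x$ by $S_\sigma x$, where $\sigma=\langle\xi,a_1\rangle$. Equality holds in (2), because $\operatorname{dist}(x,\mathcal C_\sigma)<1/2$ while $\mathcal C_+$ and $\mathcal C_-$ are at distance at least $1$. So $d(x)/D$ is unchanged for every $\xi$. Repeating this step, we may assume $D\ge1/2$.

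Let $D_1$ be the distance from $J$ to the points $(a_1,a_1)$, with $a_1$ a letter. Let $d_1(x)$ be the distance from $x$ to $\{\pm(1,1)\}$. Digits after the first contribute at most $2\lambda$, so $D_1\ge D-2\lambda$ and $d\ge d_1-2\lambda$. It suffices to show that $d_1(x)\ge2cD_1$ with probability at least $1/4$, since then $d(x)\ge2cD-4\lambda\ge cD$.

Let $J_o$ and $J_{o'}$ be the largest and second largest components. If $\|J_{o'}\|<4cD_1$, the components other than $J_o$ have total size at most $D_1/4$. Then $d_1(J_o)\ge3D_1/4$, and $d_1(x)\ge D_1/2$ for every $\xi$.

Otherwise, fix all signs except $\xi_o$ and $\xi_{o'}$, so that $x=x_0\pm J_o\pm J_{o'}$. Since $\|4J_o\|\ge2\|J_o\|$, subadditivity gives a sign $\sigma$ with $\|2(J_o+\sigma J_{o'})\|\ge\|J_o\|$. The three points

$$x_0+J_o+\sigma J_{o'},\qquad x_0+J_o-\sigma J_{o'},\qquad x_0-J_o-\sigma J_{o'}$$

are therefore at mutual distance at least $4cD_1$. One of them is at distance at least $2cD_1$ from both points $\pm(1,1)$, and it has conditional probability at least $1/4$. ∎

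### 5.2 Linear equations for the run

For $j=1,\dots,5$, define a linear map $\Pi_j$ from $\mathbb R^\Omega$ to $\mathbb R^\Sigma$ or $\mathbb R^\Gamma$ by $\Pi_j\mathbf e_{(w,r)}=r_j\mathbf e_{\rho_j(w)}$. A pair $(J,\tilde J)$ is *tied* if

$$\Pi_1J^{(1)}-\lambda\Pi_3\tilde J^{(1)}\in\mathbb R\mathbf e_{s_1},\qquad \Pi_2J^{(1)}-\lambda\Pi_4\tilde J^{(2)}-\lambda^2\Pi_5\tilde J^{(2)}\in\mathbb R\mathbf e_{\gamma_1}, \tag{3}$$

and the same holds with $J$ and $\tilde J$ exchanged. Let $\chi$ be the $s_h$-coordinate of $\Pi_1J^{(2)}$.

For $J=E(a)$ and $\tilde J=E(\tilde a)$, the coefficients of $\lambda^{k-1}$ in the two expressions in (3) are

$$\Pi_1a_k-\Pi_3\tilde a_{k-1}\qquad\text{and}\qquad\Pi_2a_k-\Pi_{4+(k\bmod2)}\tilde a_{\lfloor k/2\rfloor}, \tag{4}$$

with $\tilde a_0=0$.

**Lemma 4.** If $M$ does not halt, every tied pair satisfies $D:=\max\{D(J),D(\tilde J)\}\ge\frac\lambda2\sqrt{|\chi|}$.

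*Proof.* Let $a,\tilde a$ be nearest words, and suppose $D\le\lambda^n$ with $n\ge1$. At $(E(a),E(\tilde a))$, each coordinate required to vanish in (3) has absolute value at most $2D\le2\lambda^n$. That coordinate is a power series in $\lambda$ with integer coefficients of absolute value at most $2$. A nonzero coefficient with $k\le n$ would make its absolute value at least $\lambda^{n-1}/2>2\lambda^n$.

Thus, for $k\le n$, the vectors in (4) vanish outside the coordinates $s_1$ and $\gamma_1$, respectively. The same holds with the words exchanged. Two signed unit vectors that agree outside one coordinate have the same support. By induction on $k$, both $a_k$ and $\tilde a_k$ have $W$-component $w_k$ for $k\le n$.

No $w_k$ contains $s_h$, so $|\chi|\le D^2+2\lambda^{2n}$. For $n=0$, this bound holds with no assumption on $D$. If $D=0$, letting $n\to\infty$ gives $\chi=0$. Otherwise take the least $n\ge0$ with $D>\lambda^{n+1}$, which gives $|\chi|\le4D^2/\lambda^2$. ∎

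### 5.3 Views

Let $\xi r_j$ denote the sign vector $(w,r)\mapsto\xi_{(w,r)}r_j$. A *test* $\tau$ consists of a choice $J^\circ$ of $J$ or $\tilde J$, a sign vector $\xi$, and distinct $j,j'\in\{1,\dots,5\}$. Let $T$ be the number of tests. Given a sign $\sigma_\tau$, the test has two *views* in $\mathbb R^4$:

$$y_\tau=(x,x'),\qquad y'_\tau=(S_{\sigma_\tau}x,\ x'),\qquad\text{where }x=\langle\xi r_j,J^\circ\rangle,\ \ x'=\langle\xi r_{j'},J^\circ\rangle.$$

Consider tuples $(\chi,(y_\tau,y'_\tau)_\tau)$ with all coordinates in $[-2,2]$. Let $Y_+$ consist of those arising from a tied pair and some choice of signs. Let $Y_-$ consist of all those with $y_\tau=y'_\tau$ for every $\tau$. Both are computable finite unions of rational polytopes. Finally, put

$$h_\eta(x,x')=\frac{d(x)}{d(x)+d(x')+\eta},\qquad \alpha=\frac c{5T}.$$

**Proposition 1.**

(a) If $M$ halts, there are $\chi_0>0$, a law $\mu$ on $\mathbb R^4$, and distributions on $Y_+$ and on $Y_-$ under which $|\chi|\ge\chi_0$ and every view has law $\mu$.

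(b) If $M$ does not halt, then every point of $Y_+$ and every $0<\eta\le\frac\lambda2\sqrt{|\chi|}$ satisfy

$$\frac1T\sum_\tau\big(h_\eta(y'_\tau)-h_\eta(y_\tau)\big)\ge\alpha.$$

*Proof.* (a) We choose signs $\sigma_{k,j}$ and $\tilde\sigma_{k,j}$ for $k\ge1$ and $0\le j\le5$. Impose

$$\sigma_{k+1,1}=\tilde\sigma_{k,3},\qquad \sigma_{2k,2}=\tilde\sigma_{k,4},\qquad \sigma_{2k+1,2}=\tilde\sigma_{k,5},$$

and the same equations with the two families exchanged. Draw every sign not on a left-hand side independently and uniformly. Each family on its own is then i.i.d. uniform.

Let $r_{k,j}=\sigma_{k,0}\sigma_{k,j}$ and $a_k=\sigma_{k,0}\mathbf e_{(w_k,r_k)}$, and define $\tilde a$ likewise. Then $\Pi_ja_k=\sigma_{k,j}\mathbf e_{\rho_j(w_k)}$, so $(E(a),E(\tilde a))$ is tied by (4). If $k_0$ is the first halting time, then $|\chi|\ge\chi_0:=\lambda^{2(k_0-1)}/2$.

In a test on $J$, the $k$th digits of $x$ and $x'$ have product $r_{k,j}r_{k,j'}$, which is uniform. Given $r_k$, the digit of $x$ is uniform because of $\sigma_{k,0}$. The same holds for tests on $\tilde J$. So $x$ and $x'$ encode two independent sequences of i.i.d. uniform signs. Call their joint law $\mu$.

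Take $\sigma_\tau$ to be the first digit of $x$. The shift deletes that digit, so $y'_\tau$ also has law $\mu$. On $Y_-$, take $\chi=1$ and let all views equal one sample from $\mu$.

(b) By (2), every summand is nonnegative. Choose $J^\circ$ attaining $D$ in Lemma 4, so that $D\ge\eta$. For uniform $\xi$, each of the five vectors $\xi r_j$ is uniform. By Lemma 3, on average at least $5/4$ of them satisfy $d(\langle\xi r_j,J^\circ\rangle)\ge cD$. Hence some test has $cD\le d(x),d(x')\le D$.

For this test, $q=d(x)/(d(x')+\eta)$ lies in $[c/2,1/c]$, and the shift at least doubles it. Its summand is therefore at least

$$\frac{2q}{1+2q}-\frac q{1+q}=\frac1{1/q+3+2q}\ge\frac c5.\qquad∎$$

The margin $\alpha$ does not depend on how late a false run departs from the true one. Any error appears at a comparable size in both halves of some view, and the shift magnifies only one half.

## 6 Inapproximability for Safety

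### 6.1 Coin programs and races

A *coin program* is a finite graph with choice nodes, chance nodes with known rational probabilities, flip nodes, and two sinks *safe* and *bad*. Each flip node calls a coin, and several nodes may call the same coin. A coin has a fixed unknown bias $2^{-z}$, with *exponent* $z\in[0,\infty]$. The controller sees all outcomes and wants to avoid *bad*.

Fix an integer $\ell\ge1$. For an integer $k$, the *race* for an inequality $\sum_{i\in I}z_i\le\sum_{i\in I'}z_i+k$ repeatedly chooses one of two branches with equal probability.

- Flip the coins of $I$ and a known coin of bias $2^{-\max(-k,0)}$. If all show heads, return *true*.
- Flip the coins of $I'$ and a known coin of bias $2^{-\ell-\max(k,0)}$. If all show heads, return *false*.

Any tails restarts the race. The known coins are chance nodes, and from now on "coin" means an unknown one.

If a coin of $I$ has bias zero, the race never returns *true*. If all exponents are finite, it ends almost surely and returns *true* with probability $1/(1+2^{\nu-\ell})$, where

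$$\nu=\sum_Iz_i-\sum_{I'}z_i-k$$

is the *violation*. A *fault* is the answer *false* with $\nu\le0$, or *true* with $\nu\ge2\ell$. It has probability at most $2^{-\ell}$.

### 6.2 The construction

For a positive integer $G$, call a vector *legal* if it has the form

$$z=t\cdot\big(1,\ 6,\ 3+\beta,\ 3-\beta,\ 3+\chi,\ (3+y_\tau,\,3+y'_\tau)_\tau\big), \tag{5}$$

where $\beta=\pm1$, $(\chi,(y_\tau,y'_\tau)_\tau)\in Y_\beta$, and $t|\chi|\ge G$. Here $3$ is added to each coordinate of a view. Every coordinate of $z$ is at least $t$, and $t\ge G/2$.

Since $t\chi=z_5-3z_1$, the legal vectors form a finite union of nonempty polyhedra $\{z:B_iz\le Gk_i\}$, with integer data $B_i,k_i$ independent of $G$. By Hoffman's bound [21], the sup-norm distance to a nonempty polyhedron is at most a constant, computable from its matrix, times the largest violation. We multiply the inequalities by an integer so that this constant is at most $1$.

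Given $\varepsilon$, choose $R$ with $\exp(-R\alpha^2/512)\le\varepsilon/2$. The program has $R$ stages, each with its own vector of *variables* indexed as in (5). The score is stored by using one copy of a stage for each possible score.

1. **Stage.** Chance selects one of $2T$ rooms uniformly, one for each view. In the room, the controller may sample or guess.
   - A sample first flips the second variable, and heads ends the stage with no point. Otherwise it flips the first variable and the four variables of the room's view, and returns to the choice.
   - A guess $\hat\beta=+1$ runs the race for $z_4\le z_3$, and $\hat\beta=-1$ runs the race for $z_3\le z_4$. The stage then ends, with a point if the answer is *true*.
2. **Verdict.** After the last stage, go to *safe* if the score is at least $R(1/2+\alpha/32)$. Otherwise continue.
3. **Legality audit.** For each stage, try its polyhedra in turn, running a race for each inequality, until all races of one polyhedron return *true*. If no polyhedron passes, go to *safe*.
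4. **Copy audit.** In parts 1 and 3, every occurrence of a variable in the graph is a *separate coin*, with integer coefficients expanded into repeated occurrences. For each variable, with coins $i_1,\dots,i_n$, run the races for $z_{i_1}\le z_{i_2},\dots,z_{i_n}\le z_{i_1}$. If any returns *false*, go to *safe*. If all return *true* for all variables, go to *bad*.

Each coin is called by exactly three flip nodes, and each race is run at most once. Neither the number $m$ of coins nor the number of races depends on $\ell$ or $G$. We may therefore choose $\ell$ so that $22\cdot2^{-\ell}\le\alpha/16$ and the total probability of a fault is at most $\varepsilon/2$. We then set

$$\Delta=7\ell m^2,\qquad G=\big\lceil(576/(\lambda\alpha))^2\,\Delta\big\rceil.$$

In particular, $t\ge12\Delta$ for every legal vector.

### 6.3 Correctness

**Lemma 5.** If $M$ halts, then for every $\delta>0$ there is a distribution over biases in $(0,\delta]$ against which every controller avoids *bad* with probability at most $\varepsilon$. This holds even if the controller is told the bias of each coin when it is flipped.

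*Proof.* Fix $t\ge\max\{G/\chi_0,\log_2(1/\delta)\}$. Independently for each stage, draw $\beta$ uniformly and draw a point of $Y_\beta$ as in Proposition 1(a). Give each coin the exponent of its variable in (5). All biases are positive, so every stage and every race ends almost surely.

Before guessing, the controller learns at most one view of the current stage, and that view is independent of $\beta$. So, given the earlier stages, it makes a correct guess with probability at most $1/2$. By the Azuma–Hoeffding inequality, the number of correct guesses reaches the threshold with probability at most $\varepsilon/2$. In the absence of faults, the score equals this number and both audits pass. ∎

**Lemma 6.** If $M$ does not halt, one controller avoids *bad* with probability at least $1-\varepsilon$ for all biases in $[0,1]$.

*Proof.* In each room, the controller samples until each of the five coins has shown heads. It estimates each exponent by the base-2 logarithm of the round of the first heads. From the resulting $\hat t$ and $\hat z\in\mathbb R^4$, it forms

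$$\hat y=\hat z/\hat t-3,\qquad \hat\eta=\tfrac\lambda2\sqrt{G/\hat t},\qquad \hat h=h_{\hat\eta}(\hat y),$$

with $\hat h=0$ if $\hat t=0$. It guesses a random sign with mean $\hat h-\frac12-\frac\alpha4$ in a room $y'_\tau$, and with mean $\frac12-\hat h-\frac\alpha4$ in a room $y_\tau$.

*Reduction to nearly legal exponents.* If some coin has bias zero, the copy audit cannot pass, and *bad* is never reached. So assume all exponents are finite. Reaching *bad* requires a fault if some copy race has violation at least $2\ell$. It also requires a fault if, for some stage, every polyhedron has a race with violation at least $2\ell$. In both cases we are done.

Otherwise, coins of the same variable have exponents within $2\ell m$ of each other. Pick one coin for each variable of a stage. The resulting vector violates the inequalities of some polyhedron by at most $2\ell+2\ell m^2$. Hence the stage has a legal vector (5) such that every coin's exponent is within $6\ell m^2\le\Delta-\ell$ of its coordinate. A scoring race then has violation within $2\Delta$ of $-2t\beta\hat\beta$. In the absence of faults, it awards a point exactly when $\hat\beta=\beta$.

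*Estimation.* The waiting time for heads differs from its mean by a factor greater than $2^\ell$ with probability at most $2\cdot2^{-\ell}$. If none of the five waiting times does so, all estimates are within $\Delta$ of the legal coordinates, and sampling lasts at most $2^{5t+\Delta}$ rounds. The second variable shows heads in that many rounds with probability at most $2^{2\Delta-t}\le2^{-\ell}$. So estimation fails with probability at most $11\cdot2^{-\ell}$.

Let $y$ be the room's view and $\eta=\frac\lambda2\sqrt{G/t}$. When estimation succeeds, each coordinate of $\hat y-y$ has absolute value at most $12\Delta/t\le1$. Thus each of the two distances in $h$ changes by at most $\sqrt{12\Delta/t}$. Moreover, $|\hat\eta/\eta-1|\le4\Delta/G\le1/2$. In this range, the partial derivatives of $h$ with respect to the two distances and its parameter are at most $2/\eta$ in absolute value. Hence

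$$|\hat h-h_\eta(y)|\le\frac{8\sqrt{12}}\lambda\sqrt{\Delta/G}+\frac{8\Delta}G\le\frac{36}\lambda\sqrt{\Delta/G}\le\frac\alpha{16}.$$

*Advantage.* With exact values, the mean guess over a uniform room would be

$$\frac1{2T}\sum_\tau\big(h_\eta(y'_\tau)-h_\eta(y_\tau)\big)-\frac\alpha4.$$

For $\beta=-1$ this equals $-\alpha/4$. For $\beta=+1$ it is at least $\alpha/4$ by Proposition 1(b), which applies because $|\chi|\ge G/t$. Counting an interrupted stage as a wrong guess, we obtain

$$\mathbb E[\beta\hat\beta]\ge\frac\alpha4-\frac\alpha{16}-22\cdot2^{-\ell}\ge\frac\alpha8.$$

So, given the past, each guess is correct with probability at least $1/2+\alpha/16$. The number of correct guesses misses the threshold with probability at most $\varepsilon/2$. Faults contribute at most another $\varepsilon/2$. ∎

We now pass from programs to IMDPs, using the fixed safety formula

$$\varphi^*=\mathcal G\Big(\neg\mathit{bad}\wedge\bigwedge_{i=1}^3(\mathit{call}_i\to\mathcal{XXX}\,\mathit{ret}_i)\Big).$$

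**Theorem 2.** Given a doubling machine $M$ and rationals $\varepsilon\in(0,1/2)$ and $\delta\in(0,1]$, one can compute an IMDP $\mathcal I$ in which each row is either known exactly or has two successors with intervals $[0,\delta]$ and $[1-\delta,1]$, such that:

1. if $M$ does not halt, then $V(\mathcal I,\varphi^*)\ge1-\varepsilon$;
2. if $M$ halts, then $V(\mathcal I,\varphi^*)\le\varepsilon$;
3. in both cases, $p^*(\theta)\ge1-\varepsilon$ for every environment $\theta$.

*Proof.* Use the program's nodes as states. For each coin, add a state that moves to a heads state with probability in $[0,\delta]$, and otherwise to a tails state. The $i$th flip node calling that coin is labeled $\mathit{call}_i$ and moves to the coin's state. The heads and tails states have three actions. Action $i$ leads, through a new state labeled $\mathit{ret}_i$, to the corresponding successor of the $i$th flip node.

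Returning to the wrong caller violates $\varphi^*$. So we may restrict attention to strategies that return correctly, and these are exactly the controllers of the program. Lemmas 6 and 5 give claims 1 and 2.

For claim 3, the reduction to nearly legal exponents in Lemma 6 does not depend on whether $M$ halts. In the nearly legal case, a controller that knows $\theta$ guesses each $\beta$ at once. In every case it reaches *bad* only through a fault. ∎

**Corollary 1.** No algorithm approximates $V(\mathcal I,\varphi^*)$ within a constant below $1/2$. The same holds for the least achievable error $\inf_\pi\sup_\theta\big(p^*(\theta)-P^\pi_\theta[\varphi^*]\big)$. Moreover, suppose a procedure, terminating or not, outputs only valid lower bounds on $V(\mathcal I,\varphi^*)$. For every rational $\varepsilon\in(0,1/2)$, there is an instance with $V\ge1-\varepsilon$ on which no output exceeds $\varepsilon$.

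*Proof.* In Theorem 2, the least error is at most $\varepsilon$ if $M$ does not halt and at least $1-2\varepsilon$ if it does. For small $\varepsilon$, approximating either quantity would therefore decide halting. A procedure contradicting the last claim would let us enumerate the non-halting machines. ∎

## 7 Case Study: A Scalar Switched System

For Process (1) and a set $\mathcal H$ of measurable candidates $g=(g_u)_u$, define the best guarantee as in Section 2.2, with the infimum taken over $\mathcal H$.

**Theorem 3.** Given $M$ and a rational $\varepsilon\in(0,1/2)$, one can compute a scalar instance of Process (1) with constant $f_u$ and noise uniform on $[-2,2]$, together with an interval $X$, an initial state and an LTL safety formula, with the following property. Let $\kappa$ be any continuous kernel with $\kappa(0,0)>0$, and suppose that, for some $B>0$,

$$\{g:\max_u\|g_u\|_\kappa\le B\}\ \subseteq\ \mathcal H\ \subseteq\ \{g:\max_u\sup_X|g_u|\le1\}.$$

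Then the best guarantee is at least $1-\varepsilon$ if $M$ does not halt, and at most $\varepsilon$ if it halts.

*Proof.* Use a mode $0$, one mode for each coin, and one for each node of the program, numbered consecutively. Set $f_u\equiv8u$. After mode $u$, the state lies in $I_u=[8u-3,8u+3]$, so its label identifies the mode. Let $X$ contain all the $I_u$, and start at the center of the initial node's interval. Put $C=[-1,1]$, and put $H_j=[8j+2,8j+3]$ for each coin $j$.

The formula forbids $I_{\mathit{bad}}$ and requires $I_a\to\mathcal X\psi_a$ at all times for every other node $a$. For a choice node, $\psi_a$ is the disjunction of the intervals of its successors, with *safe* treated as its own successor. For a flip node with coin $j$ and successors $a_H,a_T$,

$$\psi_a=(I_0\wedge\neg C)\ \mathcal W\ \Big(C\wedge\mathcal X\big(I_j\wedge(H_j\to\mathcal XI_{a_H})\wedge(\neg H_j\to\mathcal XI_{a_T})\big)\Big).$$

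For a chance node, split $C$ into intervals $C_{a,a'}$ with lengths proportional to its probabilities, and set

$$\psi_a=(I_0\wedge\neg C)\ \mathcal W\ \bigvee_{a'}(C_{a,a'}\wedge\mathcal XI_{a'}).$$

The resulting formula is a safety formula.

Whatever $g_0$ is, the state after mode $0$ has density $1/4$ on $C$. Repeating that mode therefore reaches $C$ almost surely, at a uniform point independent of the past. Thus a strategy that obeys the requirements $\psi_a$ executes the program with the fixed biases

$$p_j=\frac18\int_{-1}^1\max\{g_j(x),0\}\,dx.$$

Any other move violates the formula. If $M$ does not halt, Lemma 6 gives the guarantee $1-\varepsilon$.

If $M$ halts, draw the biases as in Lemma 5. Realize $p_j$ by a positive multiple $g_j$ of $\kappa(\cdot,0)$, and set the other $g_u$ to zero. For small enough $\delta$, these functions have norm at most $B$. The exact states observed during a flip can be simulated from its outcome and $p_j$, and no permitted decision is made during a flip. All other observed positions carry no information about the biases. So Lemma 5 applies. ∎

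The hypothesis covers the squared-exponential and Matérn kernels. It also covers the intersection of a small norm ball with any confidence band that has the zero function in its interior, however many data produced that band.

## 8 Conclusion

We showed that the best guarantee of an IMDP with fixed unknown probabilities can be computed for LTLf, but cannot be approximated for a single safety formula. The difference lies in one quantifier: LTLf satisfaction asks for some good prefix, and safety asks that every prefix be good. For safety, every sound method is arbitrarily conservative on some instances, including scalar switched systems with very small unknown dynamics.

The horizon in Theorem 1 is far too large for practice, and we have not determined the exact complexity. We also leave open whether the LTLf result extends to natural classes of Process (1), where fixed learning error must be combined with discretization error.
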